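# Padding Against an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

### What Dummy Choices Can Achieve, and at What Cost

**Abstract.** In the tape semantics of Chen, Zilberstein, Myers and Silva, an oblivious adversary writes down its answers in advance, and each nondeterministic choice consumes the next one. A dummy choice, or *tick*, does nothing except advance the tape. Ticks are known to leak information. We ask how much a program can *gain* by inserting them.

We answer this for programs whose choices have bounded arity, with payoffs in $[0,1]$ and payoff $0$ for nontermination. The supremum of the guarantees obtainable by inserting ticks is exactly the guarantee against an i.i.d. adversary of worst-case bias. The minimum is the guarantee against an adaptive adversary. We also characterize the programs that ticks can make almost surely terminating.

Finally, we determine the cost when ticks are inserted without consulting the program state. For fixed arity, $n\ge3$ choices and $N\ge n$ tape entries, the optimal worst-case shortfall from the i.i.d. guarantee is $\Theta(\min\{1,n/\log N\})$. This follows from a sharp finite de Finetti theorem for sampling that preserves order.

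## 1 Introduction

Many randomized algorithms are analyzed against an *oblivious* adversary, who must commit to its moves before any coin is flipped [4]. Chen et al. [5] formalize such an adversary as an infinite tape, read from left to right. They observe that the reading position is a side channel: if two random branches consume different numbers of entries, later answers can depend on the branch taken. Even the command

$$\mathsf{tick}\;\triangleq\;\mathsf{skip}\mathbin{\&}\mathsf{skip},$$

an adversarial choice between two no-ops, can leak in this way. Their logic tracks these leaks.

The same mechanism can also work against the adversary. A program that ticks a random number of times hides which entry will answer which choice. Call a program obtained by inserting ticks a *padding* of the original. *How much of the adversary's power can padding remove?*

We show that, in the limit, the adversary retains only the choice of a single bias. All results concern programs with choices of bounded arity.

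**The Range of Padding.** Every padding guarantees an expected payoff between the adaptive value and the value against i.i.d. answers. One padding attains the former. Paddings that never consult the program state, which we call *blind*, approach the latter (Theorem 4.2). This holds with unbounded loops and infinite state.

**The Cost of Padding.** Over a fixed alphabet, one can choose $n$ increasing positions among $N$ at random so that, in every string, the letters read are within $O(n/\log N)$ of a mixture of i.i.d. sequences. For $n\ge3$ this rate, capped at $1$, is optimal (Theorem 4.1). So blind padding needs $2^{\Theta(n/\varepsilon)}$ entries in the worst case to come within a small $\varepsilon$ of the i.i.d. value. For general paddings we prove a lower bound of $2^{\Omega(1/\varepsilon)}$, using two ternary choices (Proposition 5.1).

**Repairing Termination.** Some padding terminates almost surely on every tape if and only if the original program does so on every finite word followed by i.i.d. answers, for every bias (Theorem 4.4). For finite-state programs this condition reduces to graph reachability.

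Section 2 explains the ideas, and Section 3 gives the definitions. Section 4 contains the results and Section 5 applies them. Related work is discussed in Section 6. The two halves of Theorem 4.1 are proved in Appendices A and B.

## 2 Overview

### 2.1 Ticks as a Defence

Consider a coin-free version of the leader election protocol of [5]:

$$x:=0;\quad \mathsf{while}\ |x|\le1\ \mathsf{do}\ \big(x:=x+1\ \mathbin{\&}\ x:=x-1\big).\tag{1}$$

The alternating tape keeps this loop running forever. Now let the program tick with probability $\frac12$ before each choice. Among any three consecutive entries, two give the same answer. Whatever the tape, there is then a constant probability of moving twice in the same direction, and the adversary cannot keep alternating.

This defence has a limit. If the entries of the tape are drawn independently from one distribution, skipping some of them changes nothing. Our results show that, for expected payoffs, this is the only limit.

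### 2.2 Hiding the Scale

To reach the limit, a padding must make *every* tape look like coin flips. Reading a uniformly random set of positions fails on the tape $0^{N/2}1^{N/2}$. Gaps of a typical length $L$ fail on a tape of alternating blocks somewhat longer than $L$.

The remedy, familiar from selective prediction [8, 9, 13], is to choose $\log L$ at random. A bounded sequence has bounded total variance across its $\log N$ scales, so a random scale carries variance $O(1/\log N)$.

Used directly, this idea gives error $O(\sqrt{n\log n/\log N})$. The optimal rate needs two cancellations. First, our sampler is a binary tree with an independent shift at each node, so fluctuations at different nodes add in quadrature. Second, the remaining drift between early and late samples cancels to first order after summing over scales.

## 3 Programs, Adversaries and Paddings

We use the language of [5]. It is an imperative language with while loops, sampling with rational probabilities, and the adversarial choices $C_1\mathbin{\&}C_2$ and $x\gets e$. A choice among $m$ alternatives reads the current tape entry modulo $m$ and advances the index by one. We assume that expressions are computable, and that the language can compute every computable function of the memory.

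Fix $k\ge2$. A program is *$k$-ary* if the number of alternatives in each choice, other than ticks, divides $k$. Every program of bounded arity is $k$-ary for some $k$. Only residues modulo $k$ matter, so we take tapes over $A=\{0,\dots,k-1\}$. Logarithms are binary unless written $\ln$, and $d_{\mathrm{TV}}$ is total variation distance.

**Values.** Fix a $k$-ary program $C$, an initial memory, and a payoff function from final memories to $[0,1]$. Nonterminating runs pay $0$. Let $V(y)$ be the expected payoff on the tape $y$. The adversary minimizes, and we define

$$\mathsf{obl}(C)=\inf_{y\in A^{\mathbb N}}V(y),\qquad \mathsf{coin}(C)=\inf_{\lambda\in\mathcal D(A)}\ \mathbb E_{y\sim\lambda^{\mathbb N}}V(y),$$

where $\mathcal D(A)$ is the set of distributions on $A$. Let $\mathsf{ada}(C)$ be the infimum of the expected payoff over randomized strategies that see the whole history of the run.

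**Definition 3.1 (Padding).** A *padding* $C'$ of $C$ inserts a routine before each adversarial choice of $C$. Each routine

1. terminates almost surely;
2. assigns only to fresh variables, which are initialized at the start and ignored by the payoff; and
3. makes no adversarial choice other than $\mathsf{tick}$.

The padding is *blind* if it uses the same routine everywhere and this routine reads only fresh variables.

Successive calls to a blind routine determine random positions $I_1<I_2<\cdots$ at which the original choices are answered. These positions are independent of the tape and of the random draws of $C$. The expected payoff of $C'$ on a tape $s$ is therefore

$$\mathbb E\,V\big(s(I_1),s(I_2),\dots\big).\tag{2}$$

**Definition 3.2 (Sampler).** An *$(n,N)$-sampler* is a random tuple $0\le I_1<\dots<I_n<N$. Its *error* is

$$\max_{s\in A^N}\ \min_{\nu}\ d_{\mathrm{TV}}\Big(\mathrm{Law}\big(s(I_1),\dots,s(I_n)\big),\ \int\lambda^{\otimes n}\,d\nu(\lambda)\Big),$$

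where $\nu$ ranges over probability measures on $\mathcal D(A)$. Let $\varepsilon_k(n,N)$ be the least error of an $(n,N)$-sampler.

A blind routine can implement any sampler with rational probabilities by drawing the whole tuple on its first call.

## 4 The Power of Padding

### 4.1 Sampling in Order

**Theorem 4.1 (Order-Preserving de Finetti Theorem).** There are an absolute constant $c>0$ and constants $c_k$ such that, for $k\ge2$ and $3\le n\le N$,

$$c\,\min\Big\{1,\frac n{\log N}\Big\}\ \le\ \varepsilon_k(n,N)\ \le\ c_k\min\Big\{1,\frac n{\log N}\Big\}.$$

The upper bound is achieved by a sampler with rational probabilities that are computable from $n$ and $N$.

The proof is in Appendices A and B.

### 4.2 The Range of Padding

**Theorem 4.2 (Range of Padding).** For every $k$-ary program $C$, initial memory and payoff,

$$\min_{C'}\mathsf{obl}(C')=\mathsf{ada}(C),\qquad \sup_{C'}\mathsf{obl}(C')=\mathsf{coin}(C),$$

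where $C'$ ranges over the paddings of $C$. The supremum is unchanged if $C'$ is required to be blind.

*Proof.* *No padding exceeds $\mathsf{coin}(C)$.* Draw the tape from $\lambda^{\mathbb N}$. Ticks reveal nothing about the entries they consume. The position of each original choice is thus determined by random draws and earlier answers, and it has not been read before. Its answer is a fresh sample from $\lambda$. The payoff of $C'$, averaged over the tape, is therefore $\mathbb E_{y\sim\lambda^{\mathbb N}}V(y)$, and some tape does at least as well for the adversary.

*Blind paddings approach $\mathsf{coin}(C)$.* Let $V_n$ count only the payoff of runs that make at most $n$ choices. It depends only on the first $n$ letters, and $V_n\uparrow V$. Hence $v_n(\lambda)=\mathbb E_{y\sim\lambda^{\mathbb N}}V_n(y)$ is a polynomial in $\lambda$.

Fix $b<\mathsf{coin}(C)$. The open sets $\{v_n>b\}$ increase with $n$ and cover the compact set $\mathcal D(A)$. So $v_n>b$ everywhere for some $n\ge3$. Answer the first $n$ choices using a sampler of error at most $\varepsilon$. By (2), $\mathsf{obl}(C')\ge b-\varepsilon$.

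*No padding falls below $\mathsf{ada}(C)$.* For a fixed tape, an adaptive adversary can simulate the routines with its own randomness and give the answers the tape would give.

*Some padding attains $\mathsf{ada}(C)$.* A *configuration* $q$ is a choice site together with a memory. For a function $W$ from configurations to $[0,1]$, let $(B_aW)(q)$ be the expected result of answering $a$ at $q$ and running until termination or the next choice. Termination is valued by the payoff, the next configuration by $W$, and divergence by $0$.

Put $BW=\min_aB_aW$ and $W^*=\sup_nB^n0$. By induction on $n$, every strategy yields at least $B^n0$, and hence at least $W^*$. Since $A$ is finite, $BW^*=W^*$. Let $\kappa(q)$ be a minimizing letter. The value of the strategy $\kappa$ is the least fixed point of $B_\kappa$, and $W^*$ is a fixed point of $B_\kappa$. So $\kappa$ is optimal.

Choose a computable injective numbering $\#q$ of configurations. The padding tracks the tape index, and in configuration $q$ it ticks until the index is an odd multiple of $2^{\#q}$. The tape holding $\kappa(q)$ at all such indices implements $\kappa$. $\square$

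### 4.3 The Cost of Blind Padding

**Corollary 4.3 (Cost).** Let $3\le n\le N$.

1. One blind routine gives, for every $k$-ary program $C$ making at most $n$ choices, a padding that consumes at most $N$ entries and satisfies $\mathsf{obl}(C')\ge\mathsf{coin}(C)-c_k\,n/\log N$.
2. There are a loop-free program $C$ with $n$ binary choices and a payoff, both independent of $N$, such that every blind padding consuming at most $N$ entries satisfies $\mathsf{obl}(C')\le\mathsf{coin}(C)-c\min\{1,n/\log N\}$.

*Proof.* Part 1 follows from (2) and Theorem 4.1. For part 2, let $C$ read $n$ signs $y$ and pay $\frac12-G(y)/24$, where $G$ is the test of Proposition B.1. Then $\mathsf{coin}(C)=\frac12$, and that proposition supplies the tape. $\square$

### 4.4 Loops and Almost-Sure Termination

For the constant payoff $1$, Theorem 4.2 says when padding can bring the probability of termination arbitrarily close to $1$. Reaching $1$ requires more.

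**Theorem 4.4 (Repairing Termination).** For a $k$-ary program $C$ and an initial memory, the following are equivalent.

1. Some padding of $C$ terminates almost surely on every tape.
2. Some blind padding of $C$ does so.
3. For every finite word $w$ and every $\lambda\in\mathcal D(A)$, the program $C$ terminates almost surely on the random tape $wz$, where $z\sim\lambda^{\mathbb N}$.

*Proof.* Clearly (2) implies (1).

*(1) implies (3).* Suppose (3) fails for $w$ and $\lambda$, and let $C'$ be any padding. Consider a virtual run of $C'$, in which the original choices receive the successive letters of $wz$ and ticks merely advance the index. This run diverges with positive probability.

Let $M$ be the index just after the last original choice answered from $w$, or $0$ if there is none. For some $M_0$, the event $E$ that the virtual run diverges with $M=M_0$ has positive probability.

Now draw a real tape with independent entries, uniform below $M_0$ and distributed as $\lambda$ from $M_0$ on. Each original choice receives a fresh sample. We may therefore take the answers below $M_0$ from an independent uniform sequence, and the later answers from $z$.

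With probability $k^{-|w|}$ the uniform sequence begins with $w$. If $E$ also occurs, the real and virtual runs coincide. So $C'$ diverges with probability at least $k^{-|w|}\Pr[E]>0$ on the random tape, and hence with positive probability on some fixed tape.

*(3) implies (2).* Let $T_t(y)$ be the probability that $C$ terminates within $t$ execution steps on the tape $y$. It depends only on the first $t$ letters. Put $t_0=0$.

Given $t_r$, consider the polynomials $\lambda\mapsto\mathbb E_{z\sim\lambda^{\mathbb N}}T_t(wz)$ for the finitely many $w\in A^{t_r}$. By (3) they increase to $1$ as $t\to\infty$. By compactness, there is $t_{r+1}\ge t_r+3$ at which they all exceed $1-2^{-r}$ throughout $\mathcal D(A)$. Their coefficients are computable rationals, so this condition is decidable and $t_{r+1}$ can be found by search.

The routine works in phases. Phase $r$ answers choices $t_r+1,\dots,t_{r+1}$ by applying a fresh sampler of error at most $2^{-r}$ to the unread part of the tape.

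Fix a tape and condition on the positions chosen in earlier phases. This fixes the first $t_r$ answers and the index at which phase $r$ starts. By (2), the padded program terminates with probability at least $1-2^{1-r}$. This holds for every $r$. $\square$

**Corollary 4.5 (Finite State).** Suppose $C$ has finitely many reachable states, where a state is a program point with a memory. The conditions of Theorem 4.4 hold if and only if, for every letter $a$, termination is reachable from every reachable state when all choices are answered by $a$. This can be checked by $k$ backward searches of the reachable state graph.

*Proof.* If the condition fails for a state $q$ and a letter $a$, take a word $w$ that leads to $q$ with positive probability, and let $\lambda$ be the point mass at $a$. Then (3) fails.

Conversely, every $\lambda$ gives positive weight to some letter. Under $\lambda$, the program is then a finite Markov chain in which termination is reachable from every reachable state. It terminates almost surely from each of them. $\square$

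## 5 Case Studies

### 5.1 Leader Election

Program (1) terminates from every state under either constant answer. By Corollary 4.5, padding repairs it. The same holds with any threshold in place of $1$. In contrast, consider

$$x\gets[0,1];\ \ y\gets[0,1];\ \ \mathsf{if}\ x\ne y\ \mathsf{then}\ \big(z:=0;\ \mathsf{while}\ z=0\ \mathsf{do}\ z\gets[0,1]\big).$$

This program terminates almost surely under every coin, so padding brings its termination probability arbitrarily close to $1$. It diverges on $01000\cdots$, so no padding reaches $1$. The supremum in Theorem 4.2 therefore need not be attained.

### 5.2 Paging

The paging algorithm of [5] caches one of two pages. It draws the cached page uniformly at the start and after each miss. Take as payoff the fraction of hits among $n$ requests. An adaptive adversary holds this to $0$.

On the alternating tape, the miss probabilities satisfy $q_{t+1}=1-q_t/2$ and converge geometrically to $\frac23$. Hence $\mathsf{obl}\le\frac13+O(1/n)$.

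Suppose instead that page $1$ is requested independently with probability $\lambda$. The probability $b_t$ that it is cached satisfies $b_1=\frac12$ and $b_{t+1}=(b_t+\lambda)/2$. The hit probability is

$$\tfrac12+2\big(\lambda-\tfrac12\big)\big(b_t-\tfrac12\big)\ \ge\ \tfrac12,$$

with equality at $\lambda=\frac12$. So $\mathsf{coin}=\frac12$. Ticks alone can lower the guaranteed hit rate to $0$ or raise it arbitrarily close to $\frac12$.

### 5.3 Rock, Paper, Scissors

Let $C$ be $x\gets[0,1,2];\ y\gets[0,1,2]$. Define a $3$-periodic function by $\chi(0)=0$, $\chi(1)=1$ and $\chi(2)=-1$, and take the payoff $\frac12(1-\chi(y-x))$. The adversary wants its second move to beat its first. By symmetry, $\mathsf{coin}(C)=\frac12$. Exponential cost is necessary here even for paddings that inspect the state.

**Proposition 5.1.** Every padding $C'$ of this program that consumes at most $N$ entries satisfies $\mathsf{obl}(C')\le\frac12-\frac1{8\ln 4N}$.

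*Proof.* Let $s(i)=\lfloor\theta+\beta i\rfloor\bmod3$. Here $\theta$ is uniform on $[0,3)$, and $\beta$ is independent with density $1/(\beta\ln4N)$ on $[\frac1{4N},1]$.

Given the position $i$ of the first choice, the answer $x$, the fractional part $U$ of $\theta+\beta i$, and $\beta$ are independent, and $U$ is uniform. The gap $g\in[1,N]$ to the second choice depends only on $x$ and on the padding's draws. It is therefore independent of $(U,\beta)$.

Let $\psi(u)=\mathbb E\chi(\lfloor U+u\rfloor)$, which is the piecewise linear interpolation of $\chi$. Then

$$\mathbb E[\chi(y-x)\mid g]=\frac1{\ln4N}\int_{g/(4N)}^{g}\frac{\psi(u)}u\,du .$$

The primitive $\Psi(u)=\int_0^u\psi$ is nonnegative and equals $u^2/2$ on $[0,1]$. Integrating by parts,

$$\int_0^g\frac{\psi(u)}u\,du=\frac{\Psi(g)}g+\int_0^g\frac{\Psi(u)}{u^2}\,du\ \ge\ \frac12 .$$

The range below $g/(4N)$ contributes at most $\frac14$. Thus $\mathbb E\chi(y-x)\ge1/(4\ln4N)$, and some fixed tape does at least as well. $\square$

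## 6 Related Work

Chen et al. [5] introduced the semantics used here, including $\mathsf{tick}$, and identified the leak through the tape index. Their rules keep a random choice private when its branches consume equally many entries, which resembles the balancing of branches against timing channels [1]. The minimum in Theorem 4.2 is the extreme case of their leak. The supremum goes beyond closing leaks: program (1) has no randomness to leak, yet padding helps it.

Aspnes [3] showed that random perturbation of an adversarial schedule enables fast consensus. Alistarh et al. [2] study lock-free algorithms under a scheduler that is assumed to be stochastic. In both, the randomness comes from the environment. Theorem 4.2 shows that, in the tape model, a program can itself impose a stochastic scheduler up to arbitrarily small loss, although it cannot choose the bias.

The closest technical work is on selective prediction. Drucker [8] used a random scale to predict the density of a future window with squared error $O(1/\log N)$, and Qiao and Valiant [13] proved this optimal. The local repetition lemma of Feige et al. [9] finds blocks whose sub-blocks have nearly equal averages. Sampling once from each sub-block already yields $\varepsilon_k(n,N)\to0$ as $N\to\infty$, which is all that Theorems 4.2 and 4.4 need. With entropy as the potential, that argument gives the rate $\sqrt{n\log n/\log N}$ mentioned in Section 2. Theorem 4.1 obtains the optimal rate for the full joint law, in $n$ and $N$ simultaneously.

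We take the random scale from these works. Our lower-bound tape is a variant of the tree-indexed processes in [6, 9, 13]. The $\chi^2$ identity in Appendix A.4 is the standard second-moment method for mixtures [11].

Ryll-Nardzewski [14] proved that an infinite sequence whose subsequences all have the same law is a mixture of i.i.d. sequences; see also Kallenberg [12]. This explains why coins appear. For finite strings, Diaconis and Freedman [7] obtain error $O(kn/N)$ when the positions may be read in random order. Theorem 4.1 shows that preserving order replaces $N$ by $\log N$. Starr [15] classifies the laws that are consistent under uniform order-preserving thinning, and these need not be exchangeable. Gravin et al. [10] make the order statistics of the positions themselves nearly indistinguishable, using a range of tower size.

## 7 Conclusion

For programs of bounded arity, the strength of a tape adversary depends on commands that compute nothing. By placing them, a program can move the adversary from fully adaptive to arbitrarily close to a biased coin, and no further.

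Two questions remain open. Our lower bound in terms of $n$ applies only to blind paddings, and we do not know whether inspecting earlier answers reduces that cost. We also have not determined the optimal dependence on the arity $k$.

# Appendix

## A The Upper Bound

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $k$.

**Proposition A.1.** Let $n=2^D$ with $D\ge1$, let $K\ge1$ be an integer, and put $N_0=K4^{D+K}$. There is an $(n,2N_0)$-sampler with computable rational probabilities and error $\lesssim n/K$.

This implies the upper bound of Theorem 4.1. If $\log N<10n$, any sampler will do. Otherwise take $D=\lceil\log n\rceil$ and $K=\lfloor(\log N)/5\rfloor$. Then $2N_0\le2^{5K}\le N$, and we keep the first $n$ samples.

### A.1 The Sampler

Put $L_\ell=4^\ell$. A *shift* is a random variable on $[0,1]$ with density $\varphi(u)\propto u^8(1-u)^8$. All shifts below are independent.

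Take a complete binary tree with $n$ leaves. Choose $r$ uniformly from $\{D,\dots,D+K-1\}$ and $x$ uniformly from $[0,N_0)$. A node $u$ at depth $d$ has *scale* $\ell=r-d$, has $m_u=n2^{-d}$ leaves below it, and receives an *anchor* $x_u$ as follows.

- The root has anchor $x$.
- An internal node of scale $\ell$ draws a shift $U_u$. Its left child has anchor $x_u+L_\ell U_u$, and its right child has anchor $x_u+L_\ell U_u+L_\ell$.
- A leaf of scale $\ell$ outputs $\lfloor x_u+\sum_{j=0}^{\ell}L_jU_j\rfloor$, using fresh shifts.

By induction, the points generated below a node of scale $\ell$ lie in $[x_u,x_u+\frac83L_\ell]$ before rounding. The two subtrees of an internal node are thus separated by at least $L_\ell/3>1$, so the outputs increase strictly. They are less than $2N_0$. Their probabilities are integrals of rational polynomials over rational polytopes, and so are computable rationals.

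Fix a string $s$. With probability at least $1-1/K$, all outputs are less than $N_0$. We may therefore assume that $s$ is $N_0$-periodic on $\mathbb Z$. Write $\operatorname{av}$ for the average of a function over one period. Given $r$, each anchor is uniform modulo $N_0$.

### A.2 Energy

Let $p_{-1}(x)\in\mathcal D(A)$ be the point mass at $s(\lfloor x\rfloor)$. For $\ell\ge0$, let $p_\ell(x)=\mathbb E\,p_{\ell-1}(x+L_\ell U)$, where $U$ is a shift. Define

$$\rho_{\ell,a}(x)=p_\ell(x)(a)^{1/4},\qquad \gamma_\ell=\sum_a|\rho_{\ell,a}'|,\qquad e_\ell=L_\ell^2\operatorname{av}\gamma_\ell^2,\qquad \omega_\ell(x)=\int_x^{x+12L_\ell}\gamma_\ell .$$

The fourth roots will let us handle rare letters.

**Lemma A.2 (Energy).** For $\ell\ge0$, each $\rho_{\ell,a}$ is Lipschitz and $\operatorname{av}\omega_\ell^2\lesssim e_\ell$. Moreover, $\sum_{\ell\ge0}e_\ell\lesssim1$.

*Proof.* Fix $\ell$, $a$ and $x$. Write $p=p_\ell(x)(a)$ and $q=p_{\ell-1}(x+L_\ell U)(a)$, so that $\mathbb Eq=p$. Suppose $p>0$, and put $H=\mathbb E(\sqrt q-\sqrt p)^2$.

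The score $S=\varphi'(U)/\varphi(U)$ has mean $0$ and a finite eighth moment, and $L_\ell p'=-\mathbb E[S(q-p)]$. Since $q\le1$, Hölder's inequality gives $\mathbb E[S^2q]\lesssim p^{3/4}$. By Cauchy–Schwarz,

$$L_\ell^2p'^2\ \le\ H\cdot\mathbb E\big[S^2(\sqrt q+\sqrt p)^2\big]\ \lesssim\ p^{3/4}H .$$

Now put $t=(q/p)^{1/4}$, so that $\mathbb Et^4=1$. Since $t^4-4t+3=(t-1)^2(t^2+2t+3)\ge(t^2-1)^2$,

$$p^{1/4}-\mathbb Eq^{1/4}=\tfrac14p^{1/4}\,\mathbb E[t^4-4t+3]\ \ge\ \tfrac14p^{-3/4}H .$$

Combining the two displays gives

$$L_\ell^2\,\rho_{\ell,a}'(x)^2\ \lesssim\ \rho_{\ell,a}(x)-\mathbb E\,\rho_{\ell-1,a}(x+L_\ell U).$$

So the continuous function $\rho_{\ell,a}$ has bounded derivative wherever it is positive, and is Lipschitz. On its zero set, both sides of the last display vanish almost everywhere. After averaging over $x$, the right-hand sides telescope in $\ell$. The bound on $\omega_\ell$ follows from Cauchy–Schwarz. $\square$

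For an internal node $u$ of scale $\ell$, put $\omega_u=\omega_{\ell-1}(x_u)$ and $t_u=m_u\omega_u^2$. Averaging over $r$ and $x$ gives, for every function $F\ge0$,

$$\mathbb E\,F(\omega_u)\le\frac1K\sum_{\ell\ge0}\operatorname{av}F(\omega_\ell),\qquad\text{and in particular}\quad \mathbb E\,\omega_u^2\lesssim\frac1K.\tag{A.1}$$

### A.3 Truncation

Order the internal nodes breadth first. A quantity is *known at $u$* if it is determined by $r$, $x$ and the shifts of the nodes before $u$.

Let $i$ be a leaf below a node $u$ of scale $\ell$. Given the shifts strictly above $u$, the letter read by $i$ has law

$$P_{u,i}=p_\ell(x_u+o_{u,i}).$$

Here $o_{u,i}\le\frac43L_\ell$ is the sum of the $L_j$ over the scales $j$ at which the path from $u$ to $i$ turns right. Write $\pi_i$ for this law at the root and $P_i$ for this law at the leaf itself. Given all internal shifts, the output word has law $\bigotimes_iP_i$.

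Let $u'$ be the child of $u$ towards $i$. Then $P_{u',i}=p_{\ell-1}(x_u+o_{u,i}+L_\ell U_u)$, and $P_{u,i}$ is its mean over $U_u$. So the increments $\Delta_{u,i}=P_{u',i}-P_{u,i}$ are martingale differences. Each coordinate of either vector lies within the range of that coordinate of $p_{\ell-1}$ on $[x_u,x_u+12L_{\ell-1}]$. Hence

$$\big|P_{u',i}(a)^{1/4}-P_{u,i}(a)^{1/4}\big|\le\omega_u.\tag{A.2}$$

**Lemma A.3 (Truncation).** There are numbers $\bar\omega_u\in[0,\omega_u]$, known at $u$, and probability vectors $\tilde P_i=\pi_i+\sum_{u\text{ above }i}\tilde\Delta_{u,i}$ with the following properties.

1. The vector $\tilde\Delta_{u,i}$ is determined by $U_u$ and what is known at $u$. It has conditional mean zero, its coordinates sum to zero, and $|\tilde\Delta_{u,i}(a)|\lesssim\bar\omega_u\sqrt{\pi_i(a)}$.
2. The numbers $\bar t_u=m_u\bar\omega_u^2$ satisfy $\sum_u\bar t_u^{\,2}\le1$.
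3. $\mathbb E\,d_{\mathrm{TV}}\big(\bigotimes_iP_i,\bigotimes_i\tilde P_i\big)\lesssim n/K$.

*Proof.* Let $\eta=1/(10k^2)$. Call $u$ *active* if $\sum_{v\le u}t_v^2\le\eta^4$, where the sum runs over $u$ and the nodes before it. Put $\bar\omega_u=\omega_u$ if $u$ is active and $\bar\omega_u=0$ otherwise. Property 2 follows, and $\bar\omega_u\le\eta m_u^{-1/2}$.

For each leaf choose a letter $a_i$ with $\pi_i(a_i)\ge1/k$. For $a\ne a_i$, put $\tilde\Delta_{u,i}(a)=\Delta_{u,i}(a)$ if $u$ is active and

$$\omega_v\le m_v^{-1/8}\,\pi_i(a)^{1/4}\tag{A.3}$$

holds for every $v$ on the path from the root to $u$, inclusive. Otherwise put $\tilde\Delta_{u,i}(a)=0$. Define the coordinate $a_i$ so that the coordinates sum to zero. These conditions are known at $u$, so the conditional mean remains zero.

For $a\ne a_i$, the retained increments form an initial segment of the path, so $\tilde P_i(a)\ge0$. By (A.2), $|\Delta_{u,i}(a)|\le4\omega_u$. Therefore

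$$\tilde P_i(a_i)\ge\frac1k-4k\eta\sum_{j\ge1}2^{-j/2}\ge0 .$$

As long as increments are retained, (A.2) and (A.3) keep coordinate $a$ at most a constant multiple of $\pi_i(a)$, because $\sum_j2^{-j/8}<\infty$. A retained increment is thus $O(\omega_u\pi_i(a)^{3/4})$. The coordinate $a_i$ changes by at most $4k\bar\omega_u$. This proves property 1.

For property 3, let $\mathcal B$ be the event that some node is inactive. For each power of two $m$, at most $n/m$ nodes have $m_u=m$. By Markov's inequality and (A.1),

$$\Pr[\mathcal B]\lesssim\sum_u\mathbb E\min\{1,t_u^2\}\le\frac nK\sum_\ell\operatorname{av}\sum_{m=2,4,8,\dots}\min\Big\{\frac1m,\ m\omega_\ell^4\Big\}\le\frac{4n}K\sum_\ell\operatorname{av}\omega_\ell^2\lesssim\frac nK .$$

Outside $\mathcal B$, we bound the distance between the two products by $\sum_i\sum_{a\ne a_i}|P_i(a)-\tilde P_i(a)|$. A term is nonzero only if (A.3) fails for the first time at some active node $u$. That event is known at $u$, and on it

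$$\tilde P_i(a)=P_{u,i}(a)\lesssim\pi_i(a)\le m_u^{1/2}\omega_u^4\le m_u^{-1/2}\omega_u^2 .$$

The variable $P_i(a)$ is nonnegative with conditional mean $P_{u,i}(a)$. So $|P_i(a)-P_{u,i}(a)|$ has conditional mean at most $2P_{u,i}(a)$. Summing over the $m_u$ leaves below each $u$, the expected total is

$$\lesssim\sum_um_u^{1/2}\,\mathbb E\omega_u^2\lesssim\frac nK\sum_{m=2,4,8,\dots}m^{-1/2}\lesssim\frac nK.\qquad\square$$

### A.4 Approximate Independence

Write $\mathbb E_0$ for expectation given $r$ and $x$. Put $\tilde\mu=\mathbb E_0\bigotimes_i\tilde P_i$ and $\pi=\bigotimes_i\pi_i$.

**Lemma A.4 (Independence).** $\mathbb E\,d_{\mathrm{TV}}(\tilde\mu,\pi)\lesssim n/K$.

*Proof.* Fix $r$ and $x$, and let primes denote an independent copy of the shifts. Put $\langle z,z'\rangle_i=\sum_az(a)z'(a)/\pi_i(a)$. Letters with $\pi_i(a)=0$ are omitted, since all increments vanish there. Then

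$$1+\chi^2(\tilde\mu\,\|\,\pi)=\mathbb E_0\prod_i\big(1+\langle\tilde P_i-\pi_i,\tilde P_i'-\pi_i\rangle_i\big)\le\mathbb E_0\,e^M,$$

where $M=\sum_i\langle\tilde P_i-\pi_i,\tilde P'_i-\pi_i\rangle_i$. The inequality holds because each factor equals $\langle\tilde P_i,\tilde P_i'\rangle_i\ge0$.

Go through the nodes in order, revealing $U_u$ and then $U_u'$. Evaluating $M$ on the increments revealed so far gives a martingale starting at $0$. Let $u(j)$ be the $j$th ancestor of $u$, with $u(0)=u$. By Lemma A.3, revealing $U_u$ changes the martingale by at most a predictable quantity

$$b_u\lesssim m_u\bar\omega_u\sum_j\bar\omega'_{u(j)}=\sum_j2^{-j/2}\sqrt{\bar t_u\,\bar t'_{u(j)}}.$$

The symmetric bound $b_u'$ applies to $U'_u$. Let $R=\sum_u(b_u^2+b_u'^2)$. By Cauchy–Schwarz, $R\lesssim Q(\bar t,\bar t')+Q(\bar t',\bar t)$, where

$$Q(t,t')=\sum_j2^{-3j/4}\sum_ut_u\,t'_{u(j)}\ \le\ \sum_j2^{-j/4}\,\|t\|_2\|t'\|_2 .$$

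The last inequality uses the fact that a node has at most $2^j$ descendants at distance $j$. Lemma A.3 now gives $R\lesssim1$ surely. By bilinearity and independence, also $\mathbb E_0R\lesssim\|\mathbb E_0t\|_2^2$.

Hoeffding's lemma gives $\mathbb E_0e^{2M-2R}\le1$. By Cauchy–Schwarz, and since $R$ is bounded,

$$\mathbb E_0e^M\le(\mathbb E_0e^{2R})^{1/2}\le1+O(\mathbb E_0R).$$

As $d_{\mathrm{TV}}\le\frac12\sqrt{\chi^2}$, we obtain

$$d_{\mathrm{TV}}(\tilde\mu,\pi)\lesssim\|\mathbb E_0t\|_2\le\sum_{d<D}2^{d/2}\cdot n2^{-d}\max_{u\text{ at depth }d}\mathbb E_0\,\omega_u^2 .$$

At depth $d\ge1$, the displacement $x_u-x$ is $L_rU_{\mathrm{root}}$ plus an independent variable. It therefore has density $O(1/L_r)$, supported on $[0,3L_r]$. The maximum at depth $d$ is thus

$$\lesssim L_r^{-1}\int_x^{x+3L_r}\omega_{r-d-1}^2,$$

whose mean over $r$ and $x$ is $O(1/K)$ by Lemma A.2. At depth $0$ the same bound on the mean is (A.1). Summing over $d$ completes the proof. $\square$

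### A.5 Removing the Drift

It remains to compare $\mathbb E\pi$ with a mixture of i.i.d. laws. Fix $G:A^n\to[-1,1]$. For nonnegative unit vectors $\theta_i\in\mathbb R^A$, put

$$F(\theta_1,\dots,\theta_n)=\sum_yG(y)\prod_i\theta_i(y_i)^2 .$$

**Lemma A.5 (Expansion).** There are smooth maps $g_i$ from the unit sphere to $\mathbb R^A$, with $|g_i|\le2$, such that $\sum_i|\partial_vg_i(\theta)|\lesssim n$ for every unit tangent vector $v$ at $\theta$, and

$$F(\theta_1,\dots,\theta_n)=F(\theta,\dots,\theta)+\sum_ig_i(\theta)\cdot(\theta_i-\theta)+O\Big(\sum_i|\theta_i-\theta|^2\Big)$$

for all nonnegative unit vectors $\theta,\theta_1,\dots,\theta_n$.

*Proof.* Regard $G$ as a diagonal operator of norm at most $1$. Then $F=\langle\Theta,G\Theta\rangle$ with $\Theta=\bigotimes_i\theta_i$. Write $z^\perp=z-(z\cdot\theta)\theta$ and define

$$J_\theta(z_1,\dots,z_n)=\sum_i\theta^{\otimes(i-1)}\otimes z_i^\perp\otimes\theta^{\otimes(n-i)} .$$

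The terms are orthogonal, so $\|J_\theta\|\le1$. Set $(g_1,\dots,g_n)=2J_\theta^*G\theta^{\otimes n}$.

Let $z_i=\theta_i-\theta$ and $S=\sum_i|z_i|^2$. Then $\theta_i=c_i\theta+z_i^\perp$ with $c_i=1-|z_i|^2/2\in[0,1]$. Hence $\|\Theta-\theta^{\otimes n}\|^2=2(1-\prod_ic_i)\le S$. We also have

$$\|\Theta-\theta^{\otimes n}-J_\theta z\|\lesssim S .$$

This is immediate for $S>1$. For $S\le1$, expand the tensor product. Every product of the $c_i$ is within $S/2$ of $1$. The terms with at least two factors $z_i^\perp$ are orthogonal, with total squared norm at most $e^S-1-S\le S^2$. Substituting both estimates into $\langle\Theta,G\Theta\rangle$ gives the expansion.

For the derivative bound, note that $\|\partial_v\theta^{\otimes n}\|=\sqrt n$. In $\partial_vJ_\theta z$, for any fixed $z$, the terms that differentiate some $z_i^\perp$ have total norm at most $2\sum_i|z_i|\le2\sqrt n\|z\|$. Each remaining term has $z_i^\perp$ in a position $i$ and $v$ in a position $j\ne i$. Terms with different unordered pairs $\{i,j\}$ are orthogonal, so these terms have total squared norm at most $2n\|z\|^2$.

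Thus $\sum_i|\partial_vg_i|^2\lesssim n$, and Cauchy–Schwarz finishes the proof. $\square$

**Lemma A.6 (Drift).** $d_{\mathrm{TV}}\big(\mathbb E\pi,\ \mathbb E\,p_r(x)^{\otimes n}\big)\lesssim n/K$.

*Proof.* Fix $r$ and $G$. We have $\pi_i=p_r(x+o_i)$ with $0\le o_i\le2L_r$. Let $\theta_\ell=\sqrt{p_\ell}$, taken coordinatewise. For $\ell\ge r$, put

$$\nu_\ell(x)=\int_{x-2L_r}^{x+2L_r}\gamma_\ell,\qquad X_\ell=\operatorname{av}\sum_ig_i(\theta_\ell(x))\cdot\big(\theta_\ell(x+o_i)-\theta_\ell(x)\big).$$

Then $|\theta_\ell'|\le2\gamma_\ell$ and $\operatorname{av}\nu_\ell^2\lesssim16^{r-\ell}e_\ell$. In particular, $X_\ell\to0$ as $\ell\to\infty$. Since $p_{\ell+1}(x)$ is an average of $p_\ell$ over $[x,x+4L_\ell]$, we also have $|\theta_\ell-\theta_{\ell+1}|\le2\omega_\ell$.

By Lemma A.5, the expectations of $G$ under the two laws, given $r$, differ by $X_r+O(ne_r)$. By translation invariance of $\operatorname{av}$,

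$$\begin{aligned}X_\ell-X_{\ell+1}={}&\operatorname{av}\sum_i\big(g_i(\theta_\ell(x))-g_i(\theta_{\ell+1}(x))\big)\cdot\big(\theta_{\ell+1}(x+o_i)-\theta_{\ell+1}(x)\big)\\&+\operatorname{av}\sum_i\big(g_i(\theta_\ell(x-o_i))-g_i(\theta_\ell(x))\big)\cdot\big(\theta_\ell(x)-\theta_{\ell+1}(x)\big).\end{aligned}$$

By the derivative bound, the first sum is $O(n\,\omega_\ell\nu_{\ell+1})$. For the second,

$$\sum_i\big|g_i(\theta_\ell(x-o_i))-g_i(\theta_\ell(x))\big|\le\int_{x-2L_r}^x\sum_i|(g_i\circ\theta_\ell)'|\lesssim n\,\nu_\ell(x),$$

so that sum is $O(n\,\nu_\ell\omega_\ell)$. By Cauchy–Schwarz, $|X_\ell-X_{\ell+1}|\lesssim n4^{r-\ell}(e_\ell+e_{\ell+1})$. Hence

$$|X_r|\lesssim n\sum_{j\ge0}4^{-j}e_{r+j}.$$

Averaging over $r$ and applying Lemma A.2 gives $O(n/K)$, uniformly in $G$. $\square$

The law $\mathbb E\,p_r(x)^{\otimes n}$ is a mixture of i.i.d. laws. Lemmas A.3, A.4 and A.6 therefore prove Proposition A.1.

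## B The Lower Bound

In this appendix all implied constants are absolute.

**Proposition B.1.** For every $n\ge3$ there is a function $G:\{\pm1\}^n\to[-12,12]$ with the following properties.

1. $G$ has mean $0$ under every exchangeable law.
2. For every $N\ge n$ there is a random string $s\in\{\pm1\}^N$ such that, for all fixed $I_1<\dots<I_n$,
$$\mathbb E\,G\big(s(I_1),\dots,s(I_n)\big)\gtrsim\min\{1,n/\log N\}.$$

For any sampler, averaging then gives a fixed string with the same bound. Mixtures of i.i.d. laws are exchangeable, so the lower bound of Theorem 4.1 follows. For $k>2$, map the letter $0$ to $-1$ and all other letters to $+1$.

### B.1 The Random String

Let $K=\lceil\log N\rceil$ and $\alpha=\max\{n,K\}^{-1/2}$. It suffices to achieve $\mathbb EG\gtrsim n\alpha^2$. Note that $(\cos\alpha)^K\ge\frac12$ and $\sin\alpha\ge\alpha/2$.

Identify the positions with the first $N$ leaves of a complete binary tree of height $K$. Give the root a uniform angle $\theta_0\in[0,2\pi)$. For every other node $v$, with parent $\hat v$, put $\theta_v=\theta_{\hat v}+\alpha\xi_v$, where the $\xi_v$ are independent uniform signs. Define

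$$h_v=(\cos\alpha)^{\mathrm{ht}(v)}\sin\theta_v,$$

where leaves have height $0$. Given these values, the letters of $s$ are independent, and the letter at a leaf $v$ has mean $h_v$.

The increments

$$h_v-h_{\hat v}=\xi_v(\cos\alpha)^{\mathrm{ht}(v)}\sin\alpha\,\cos\theta_{\hat v}$$

are orthogonal martingale differences, with variances $\sigma_v^2\ge\alpha^2/32$.

Fix $I_1<\dots<I_n$, and put $Y_i=s(I_i)$. Let $J_v$ be the interval of indices $i$ such that $I_i$ lies below $v$. Call $v$ *proper* if $2\le|J_v|<n$. Descending from the root, always into a child with the larger interval, we reach a proper node $v_*$ with $n/3<|J_{v_*}|\le2n/3$.

Let $H_i=h_v$ for the lowest node $v$ above $I_i$ with $|J_v|\ge2$. Given $\theta_0$ and the signs of all nodes with $|J_v|\ge2$, the $Y_i$ are independent with means $H_i$. Let $\bar H=h_v$ for the lowest node $v$ with $|J_v|=n$.

### B.2 A Local Test

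Put

$$G_0(y)=\frac1{n-1}\sum_{i<n}y_iy_{i+1}-y_1y_n .$$

This has mean $0$ under exchangeable laws. By orthogonality of the increments,

$$\mathbb EG_0(Y)=\sum_{v\text{ proper}}\sigma_v^2\,\frac{|J_v|-1}{n-1}\gtrsim\alpha^2,\tag{B.1}$$

where the inequality uses only the term for $v_*$. Likewise,

$$\sum_i\mathbb E(H_i-\bar H)^2=\sum_{v\text{ proper}}\sigma_v^2|J_v|\le2n\,\mathbb EG_0(Y).\tag{B.2}$$

For $n$ below any fixed constant, (B.1) proves the proposition with $G=G_0$. We may therefore assume that $n$ is large. By ignoring the last coordinate, we may also assume that $n$ is even.

### B.3 A Global Test

For a sign vector $\epsilon$, define

$$R_\epsilon(y)=\operatorname{Re}\prod_j\big(1+\mathrm i\,\epsilon_jy_j/\sqrt n\big).$$

Then $|R_\epsilon|\le\sqrt e$. Under the conditioning described above, the mean of $R_\epsilon(Y)$ is $\Lambda\cos\Phi_\epsilon$, where

$$\Lambda=\prod_j\big(1+H_j^2/n\big)^{1/2}\in[1,\sqrt e],\qquad \Phi_\epsilon=\sum_j\epsilon_j\arctan\big(H_j/\sqrt n\big).$$

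We compare two random sign vectors, both independent of the string.

- The vector $\epsilon$ is a uniformly random cyclic rotation of $n/2$ plus signs followed by $n/2$ minus signs.
- The vector $\epsilon'$ has independent uniform signs $\epsilon'_{2j-1}$, with $\epsilon'_{2j}=-\epsilon'_{2j-1}$.

Define

$$G=\mathbb E_{\epsilon'}R_{\epsilon'}-\mathbb E_\epsilon R_\epsilon+4G_0 .$$

Then $|G|\le12$. Both sign vectors have exactly $n/2$ plus signs, so $G$ has mean $0$ under exchangeable laws.

By (B.2),

$$\mathbb E\,\Phi_{\epsilon'}^2\le\frac1n\sum_j\mathbb E(H_{2j-1}-H_{2j})^2\le4\,\mathbb EG_0(Y).$$

Consequently

$$\mathbb EG(Y)\ \ge\ \mathbb E(1-\cos\Phi_\epsilon)-\tfrac{\sqrt e}2\,\mathbb E\,\Phi_{\epsilon'}^2+4\,\mathbb EG_0(Y)\ \ge\ \mathbb E(1-\cos\Phi_\epsilon).\tag{B.3}$$

Let $\Phi^\pm$ and $H_j^\pm$ be the values of $\Phi_\epsilon$ and $H_j$ when $\xi_{v_*}$ is set to $\pm1$. Put $Z=\Phi^+-\Phi^-$. The difference $H_j^+-H_j^-$ vanishes outside $J_{v_*}$ and has absolute value at most $2\alpha$ inside it. So $|Z|\le2\alpha\sqrt n\le2$.

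On this range, $1-\cos Z\ge Z^2/3$. The triangle inequality on the unit circle gives

$$1-\cos Z\le2(1-\cos\Phi^+)+2(1-\cos\Phi^-).$$

Therefore

$$\mathbb E(1-\cos\Phi_\epsilon)\ge\tfrac1{12}\,\mathbb EZ^2.\tag{B.4}$$

The derivative of $\arctan u-u$ is at most $1/n$ in absolute value when $|u|\le n^{-1/2}$. Hence

$$Z=n^{-1/2}\sum_{j\in J_{v_*}}\epsilon_j(H_j^+-H_j^-)+O(\alpha/\sqrt n).$$

By the martingale property, for $j\in J_{v_*}$,

$$\mathbb E[H_j^+-H_j^-\mid\theta_0]=2(\cos\alpha)^{K-1}\sin\alpha\,\cos\theta_0 .$$

Some rotation makes $\sum_{j\in J_{v_*}}\epsilon_j\ge n/3$, and rotating by one step changes this sum by at most $2$. So the sum is at least $n/6$ with probability at least $\frac1{12}$. For an absolute constant $c'>0$, it follows that

$$\|Z\|_2\ \ge\ \big\|\mathbb E[Z\mid\theta_0,\epsilon]\big\|_2\ \ge\ c'\alpha\sqrt n-O(\alpha/\sqrt n).$$

For large $n$ this gives $\mathbb EZ^2\gtrsim n\alpha^2$. By (B.3) and (B.4),

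$$\mathbb EG(Y)\gtrsim n\alpha^2=\min\{1,n/K\},$$

which proves Proposition B.1. $\square$
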